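# Deciding Uniqueness of Least Squares Database Fixes Under One-Atom Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares fix of an inconsistent database is a consistent instance obtained by changing integer attribute values at minimum quadratic cost. A database may have several such fixes. We ask whether one can tell, from the constraints alone, that no database does. We answer this for linear denial constraints with one database atom. If all attributes have the same weight, the problem is decidable: it is in $\Pi^P_2$ and is *coNP*-hard. With attribute weights it is undecidable, already for one fixed schema and one fixed assignment of powers of two as weights. Decidability rests on a structure theorem for finite unions of boxes in $\mathbb Z^n$ in which every lattice point has a unique nearest point. Two neighbouring problems are undecidable even with equal weights. One is whether every tuple has at most $k_0$ least squares fixes, for a certain constant $k_0$. The other, unless $P=NP$, is whether consistent query answering is tractable for a certain fixed self-join-free conjunctive query.

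## 1 Introduction

Numerical records, such as census forms, are checked against rules that forbid certain combinations of values. A record that fails a rule is commonly replaced by a closest record that passes all of them [8]. Bertossi, Bravo, Franconi and Lopatenko [2] developed this idea within the theory of database repairs [1]. Their *least squares fixes* (LS-fixes) keep the keys, change integer values, and minimize a weighted sum of squared changes.

When a database has several LS-fixes, a cleaning system has to choose among them, and a query may have different answers in different fixes. The designer of the rules would therefore like to know, before any data arrive, whether this can happen. We call a set of constraints *unambiguous* if no database has two LS-fixes.

**Example 1.** A relation $\mathit{Account}(\mathit{Id},\mathit{Plan},\mathit{Hours})$ has key $\mathit{Id}$. The plan must be $0$ or $1$, and plan $0$ allows at most $10$ hours. With equal weights, the tuple $(7,0,11)$ has two LS-fixes, $(7,0,10)$ and $(7,1,11)$.

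Now give $\mathit{Plan}$ a positive integer weight $\alpha$, and $\mathit{Hours}$ weight $1$. A tuple $(7,p,h)$ has two LS-fixes exactly when
$$\max(h-10,0)^2=\alpha(1-2p).$$
This has an integer solution iff the exponent of $2$ in $\alpha$ is even. So the rules are unambiguous for $\alpha=2,6,8$, and ambiguous for $\alpha=1,3,4$. □

These rules are *one-atom denials* (1ADs), which inspect one tuple at a time. They are the class for which tractable query answering is obtained in [2]. They contain no addition or multiplication, and for a fixed set of them an LS-fix is easy to compute. The difficulty in our question comes from the interaction of the quadratic distance with the integers.

Uniqueness has been studied for other kinds of repairs. For prioritized repairs of a given database it is known as *categoricity* [18, 11]. Guarantees over all inputs have been studied for editing rules [7] and for cleaning policies in information extraction [6]. These semantics do not minimize a numerical distance. To our knowledge, the question has not been considered for LS-fixes.

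Over the reals there is a classical answer. By the Bunt–Motzkin theorem, a non-empty closed subset of $\mathbb R^n$ has unique nearest points iff it is convex (see [9]). Over the integers, congruences can prevent ties in non-convex sets, as in Example 1.

We prove that, with unit weights, congruences cannot prevent ties unless the set of consistent tuples has a restricted shape in its unbounded directions. This puts unambiguity of 1ADs in $\Pi^P_2$. With weights, the problem is undecidable. We also show that, with unit weights, neither the largest number of LS-fixes of a tuple nor (unless $P=NP$) the tractability of query answering can be computed from the 1ADs. The complexity results of [2] concern fixed constraints, and are expected there to survive a change of weights or of distance. When the constraints are the input, both choices affect decidability.

Section 2 recalls the framework, and Section 3 puts the problem in geometric form. Section 4 contains the structure theorem and the decision procedure. Sections 5 and 6 give the undecidability results. Section 7 discusses open problems and related work. All proofs are in Appendix A.1.

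## 2 Preliminaries

We use the framework of [2]. Every relation has a primary key, which all instances satisfy. Attributes are *rigid* or *fixable*, and key attributes are rigid. All values are integers. This loses nothing, since non-numerical rigid values are only tested for equality and can be coded as integers.

A *linear denial* is a sentence $\forall\bar x\,\neg(A_1\wedge\dots\wedge A_m)$. Each $A_i$ is a database atom, an equality $x=y$, or a comparison $x\,\theta\,c$, with $c$ a constant and $\theta\in\{=,\ne,<,>,\le,\ge\}$. Constants are written in binary. Constants and repeated variables inside database atoms abbreviate built-in atoms. A *1AD* is a linear denial with exactly one database atom.

A set of linear denials is *local* if (a) joins and equalities between attributes involve only rigid attributes; (b) each denial has a comparison on a fixable attribute; and (c) when all comparisons are expressed through $<$ and $>$, no attribute occurs with both.

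A *fix* of an instance $D$ wrt a set $\mathit{IC}$ of denials is an instance that satisfies $\mathit{IC}$ and arises from $D$ by changing fixable values only. Each fixable attribute $A$ has a positive integer weight $\alpha_A$. Changing a value of $A$ from $a$ to $u$ costs $\alpha_A(a-u)^2$. An *LS-fix* is a fix of minimum total cost. We speak of *unit weights* if all $\alpha_A=1$; any equal weights give the same LS-fixes.

An answer to a query is *skeptical* if it holds in every LS-fix, and *brave* if it holds in some LS-fix. For a Boolean query $Q$, $\mathit{CQA}(Q,\mathit{IC})$ is the problem of deciding, given $D$, whether $Q$ holds in every LS-fix of $D$.

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th unit vector, and $u[i\leftarrow c]$ for $u$ with its $i$-th entry replaced by $c$.

## 3 Unambiguous Constraints

**Definition 1.** For given weights: (a) $\mathit{IC}$ is *unambiguous* if every instance has at most one LS-fix. (b) The *degree* of a set of 1ADs is the largest number of LS-fixes of a one-tuple instance. □

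Under 1ADs, tuples are fixed independently. Hence a set of 1ADs is unambiguous iff its degree is at most $1$. Once the rigid values of a tuple are given, the consistent choices for its $n$ fixable values form a set $F\subseteq\mathbb Z^n$. Its LS-fixes are the nearest points of $F$.

**Definition 2.** (a) A *box* is a product of non-empty, possibly unbounded, intervals of $\mathbb Z$. A set is *rectangular* if it is a finite union of boxes.

(b) For an integer $C\ge1$, let $\mathrm{cl}(u)$ be obtained from $u$ by replacing entries above $C$ by $C$, and entries below $-C$ by $-C$. A set $F$ is *$C$-rectangular* if $u\in F\Leftrightarrow\mathrm{cl}(u)\in F$ for all $u$.

(c) Let $d(a,F)=\min_{u\in F}|a-u|^2$. A point $a\in\mathbb Z^n$ is a *tie* for $F$ if this minimum is attained at least twice. $F$ is *tie-free* if it has no tie. □

A set is rectangular iff it is $C$-rectangular for some $C$. If no equality $x=y$ involves a fixable attribute, then $F$ is $C$-rectangular for every $C$ above the absolute values of the constants. The remaining equalities are dealt with in the proof of Theorem 2.

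**Example 2.** Boxes are tie-free, and so are products of tie-free sets. The non-convex set $\{(0,0),(1,2)\}$ is tie-free, because the square distances to its two points always differ in parity. The set $\{(0,0),(1,1)\}$ has the tie $(1,0)$. □

Two variants of our problem have short solutions. For local denials, with any number of atoms, the analogue of the Bunt–Motzkin theorem holds.

**Proposition 1.** *Let $\mathit{IC}$ be a local set of denials, each with at most $m$ database atoms. With unit weights, $\mathit{IC}$ is unambiguous iff the fixes of every instance with at most $m$ tuples, read as vectors of fixable values, form a box. This is decidable.* □

**Proposition 2.** *If the cost $\alpha_A(a-u)^2$ is replaced by $\alpha_A|a-u|$, then it is decidable, given 1ADs, weights and a number $k$, whether the degree is at most $k$.* □

## 4 Decidability and Complexity for Unit Weights

A point is equidistant from two given points iff it satisfies a linear equation. For unbounded boxes the equation can be quadratic, because one box may keep a value that the other must change.

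**Example 3.** The ties for $\{(0,0)\}\cup(\mathbb Z\times\{-1\})$ are the solutions of $x^2=2y+1$. □

Searching for a tie thus leads to systems of quadratic equations and inequalities over $\mathbb Z$. Section 5 shows that these systems are undecidable in general. The decision procedure avoids solving them. It checks a finite condition whose failure already guarantees a tie somewhere.

**Definition 3.** Let $F\subseteq\mathbb Z^n$ be $C$-rectangular, and let $F_0=F\cap[-C,C]^n$.

(a) For $\sigma\in\{1,-1\}$, the direction $\sigma\mathbf e_i$ is *open* if $\sigma u_i$ is unbounded above on $F$. Equivalently, $\sigma u_i\ge C$ for some $u\in F$.

(b) $F$ is *prismatic* if $u[i\leftarrow\sigma C]$ lies in the convex hull of $F_0$, for every $u\in F_0$ and every open direction $\sigma\mathbf e_i$. □

**Theorem 1.** *Every tie-free $C$-rectangular set is prismatic.* □

The proof has two parts. First, in a tie-free set, open directions in different coordinates can all be followed at once (Lemma A.4). Second, the points that maximize a linear function inherit every open direction on which that function does not depend (Lemma A.6). In both parts, a failure is turned into an integer tie with the help of a telescoping sum of squares.

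**Example 4.** (Example 1 continued) Take $C=11$. Increasing $\mathit{Hours}$ is an open direction. The point $(0,10)$ is in $F_0$, but $(0,11)$ is not in its convex hull. So $F$ is not prismatic, and it has a tie. Since the same rules are unambiguous for $\alpha=2$, Theorem 1 fails for weighted distances. □

In a prismatic set, large values in open directions are never changed, and the search for a tie becomes linear.

**Proposition 3.** *Let $F\subseteq\mathbb Z^n$ be $C$-rectangular and prismatic, and let $T=2nC^2+C$.*

*(a) If $\sigma\mathbf e_i$ is open and $\sigma a_i\ge T$, then every point $u\in F$ nearest to $a\in\mathbb Z^n$ has $u_i=a_i$.*

*(b) If $F$ has a tie, then it has one of bit size polynomial in $n$ and $\log C$.* □

**Theorem 2.** *With unit weights, the problem of deciding, given a schema and a set of 1ADs, whether the set is unambiguous: (a) is in $\Pi^P_2$; and (b) is at least as hard as Unique SAT under polynomial-time reductions, and hence is coNP-hard.* □

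## 5 Undecidability

### 5.1 Diophantine equations as ties

Fix a set $H\subseteq\mathbb N$ that is complete for the recursively enumerable sets. Whether two *specified* boxes of a rectangular set are ever both nearest to a lattice point can encode membership in $H$.

**Proposition 4.** *There are constants $n,L$ and an algorithm that, given $\nu\in\mathbb N$ and $\varepsilon\in\{0,1\}$, produces pairwise disjoint boxes $A,B,E_1,\dots,E_L\subseteq\mathbb Z^n$ with the following properties. Each box is defined by setting some coordinates to constants, $B=\{0\}$, and:*

*(a) If some $a\in\mathbb Z^n$ has $d(a,A)=d(a,B)$ and $d(a,E_j)\ge d(a,B)+\varepsilon$ for all $j$, then $\nu\in H$.*

*(b) If $\nu\in H$, then some $a\in\mathbb Z^n$ has $d(a,A)=d(a,B)$ and $d(a,E_j)=d(a,B)+\varepsilon$ for all $j$.* □

Each $E_j$ imposes a linear inequality or, as in Example 3, a quadratic one. The equation $d(a,A)=d(a,B)$ forces all these inequalities to be tight.

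### 5.2 Weighted fixes

The union of these boxes has many ties that are unrelated to $H$. Weights allow us to remove all of them while keeping those between $A$ and $B$. Powers of two are a standard device for breaking ties. Since our values are unbounded, the argument uses their divisibility rather than their size.

**Theorem 3.** *There are a fixed one-relation schema and fixed weights, all powers of two, for which unambiguity of a given set of 1ADs is undecidable, and in fact co-r.e.-complete. This holds even when all built-in atoms have the form $x\ne c$ and every tuple has one or two LS-fixes.* □

**Corollary 1.** *For the schema and weights of Theorem 3: (a) No computable function of a set of 1ADs bounds the size of the smallest instance with two LS-fixes. (b) For a fixed atomic query, it is undecidable, given a set of 1ADs, whether the skeptical and brave answers coincide on all instances.* □

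### 5.3 The number of fixes of a tuple

With unit weights, Theorem 2 decides whether the degree is at most $1$. This does not extend to all constants.

**Theorem 4.** *There are a fixed one-relation schema and a constant $k_0$ such that, with unit weights, it is undecidable whether a given set of 1ADs has degree at most $k_0$.* □

## 6 Tractability of Conjunctive Queries

In [2], query answering under 1ADs is reduced to query answering under primary keys and tuple deletions. For the latter problem, the complexity of each self-join-free Boolean conjunctive query can be determined effectively [12]. There is no such procedure for 1ADs. Hardness depends on which sets of tuples can occur as the LS-fixes of one tuple, and Proposition 4 applies to that question.

**Theorem 5.** *There are a fixed schema, a fixed self-join-free Boolean conjunctive query $Q$, and a computable sequence $(\mathit{IC}_\nu)$ of sets of 1ADs such that, with unit weights, $\mathit{CQA}(Q,\mathit{IC}_\nu)$ is coNP-complete if $\nu\in H$, and is in PTIME otherwise. Hence, unless $P=NP$, it is undecidable whether $\mathit{CQA}(Q,\mathit{IC})$ is in PTIME for a given set $\mathit{IC}$ of 1ADs.* □

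## 7 Conclusions

Whether a set of 1ADs determines the LS-fix of every database can be decided when the attributes have equal weights, and cannot be decided when they are weighted. Under the $L_1$ distance it can be decided for all weights.

Several questions remain open. The bounds in Theorem 2 do not match. The constant $k_0$ and the number of weights in Theorem 3 come from a Diophantine definition of $H$, and we have not tried to minimize them. In particular, we do not know what happens for degree at most $2$, or for weights in $\{1,2\}$. With unit weights, we also leave open non-local denials with several database atoms, and denials with atoms $x\ne y$.

The closest earlier work is [2], whose journal version is [3]. It already uses Hilbert's tenth problem, to show that the existence of fixes is undecidable under aggregation constraints that multiply attributes. In our reductions the constraints only compare attributes with constants, and all the arithmetic comes from the distance. Minimum-distance repairs over general metric spaces, for a different class of constraints, are studied in [10]. That work concerns computing a repair of a given database. Static analyses of rule-based cleaning appear in [7, 19], where the rules themselves prescribe the updates.

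## A Appendix

### A.1 Proofs

**Proof of Proposition 1.** Let $F(D)$ be the set of vectors of fixable values of the fixes of $D$. It depends only on the rigid values of $D$. By locality it is non-empty and $C$-rectangular, for $C$ above the absolute values of the constants. After changing the signs of some attributes, it is also downward closed. Such a set is a box iff it is closed under the componentwise maximum $\vee$.

Suppose $u,v\in F(D)$ and $u\vee v\notin F(D)$. Among the points between the componentwise minimum of $u,v$ and $u\vee v$, take a minimal $a\notin F(D)$. By downward closure, $a_i>u_i$ and $a_j>v_j$ for some $i,j$. Since $a\le u\vee v$, we have $i\ne j$. By minimality, $a-\mathbf e_i$ and $a-\mathbf e_j$ are in $F(D)$. So $a$ is a tie, and $\mathit{IC}$ is ambiguous.

Conversely, an instance is consistent iff all its subinstances with at most $m$ tuples are. If these all give boxes, then $F(D)$ is an intersection of boxes, and is tie-free.

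The set $F(D)$ depends only on the equalities among the rigid values and on their images under $\mathrm{cl}$. So only finitely many instances need checking. For each, closure under $\vee$ can be checked on vectors with entries in $[-C,C]$. □

**Proof of Proposition 2.** For each relation, the statement "some tuple has $k+1$ distinct fixes of minimum cost" is a first-order sentence over $(\mathbb Z,+,<)$ with integer constants. This theory is decidable [15]. □

For Theorem 1 we use two operations on a non-empty $C$-rectangular set $F\subseteq\mathbb Z^n$.

- If $\mathbf e_i$ is open, the *section* $F^i\subseteq\mathbb Z^{n-1}$ is obtained by deleting coordinate $i$ from the points $u\in F$ with $u_i\ge C$. It is $C$-rectangular.
- If $r\in\mathbb Z^n$ and $r\cdot u$ is bounded above on $F$, the *face* $F(r)$ is the set of points of $F$ that maximize $r\cdot u$. It is rectangular, because the maximizers on a box form a box.

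**Lemma A.1.** *For each $a\in\mathbb Z^n$ and all large integers $N$, the points of $F$ nearest to $a+Nr$ are the points of $F(r)$ nearest to $a$. If $F$ is tie-free, so are its faces and sections.*

**Proof.** Let $\mu$ be the maximum of $r\cdot u$ on $F$. Up to a term independent of $u$, the value $|a+Nr-u|^2$ equals
$$|a-u|^2+2N(\mu-r\cdot u).\tag{1}$$
The first claim follows once $2N>d(a,F(r))$, and it gives the claim on faces.

For sections, extend $b\in\mathbb Z^{n-1}$ by a very large $i$-th entry. Its nearest points in $F$ have $u_i\ge C$. So they keep that entry, and correspond to the points of $F^i$ nearest to $b$. □

We will use the telescoping identity
$$\sum_k\Big[\Big(s+\sum_{l\le k}v_l\Big)^2-\Big(s+\sum_{l<k}v_l\Big)^2\Big]=\Big(s+\sum_l v_l\Big)^2-s^2.\tag{2}$$

**Lemma A.2.** *(a) For $p,p'\in\mathbb Z^n$ there is $b\in\mathbb Z^n$ with $|b-p'|^2-|b-p|^2=\big(\sum_k(p_k-p'_k)\big)^2$. (b) A non-empty finite tie-free set whose points all have the same coordinate sum is a single point.*

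**Proof.** (a) Put $v=p-p'$ and $b_k=p_k+\sum_{l<k}v_l$, and apply (2) with $s=0$.

(b) Otherwise the convex hull has a one-dimensional face. The points of the set on that face form a collinear set, which is tie-free by Lemma A.1. Take two consecutive points $p,p'$ of it. By (a), some lattice point is equidistant from them. Its projection on the line is their midpoint, so both are nearest to it. This is a contradiction. □

**Lemma A.3.** *Let $2\le m\le n$. Let $q_{ik}$, for $i\le m$, $k\le n$ and $k\ne i$, be integers such that $\sum_{k\ne i}q_{ik}$ does not depend on $i$. Put $f_i(\gamma)=\sum_{k\ne i}(q_{ik}+\gamma_k)^2$. Then there is $\gamma\in\mathbb Z^n$, with $\gamma_1,\dots,\gamma_m\ge0$, such that the minimum of $f_i(\gamma)$ over $\{i\le m:\gamma_i=0\}$ is attained at least twice.*

**Proof.** For distinct $i,j\le m$, let $K=\{1,\dots,n\}\smallsetminus\{i,j\}$ and $v=v^{ij}=(q_{ik}-q_{jk})_{k\in K}$. The entries of $v$ add up to $q_{ji}-q_{ij}$. Set
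$$\gamma_i=\gamma_j=0,\qquad \gamma_k=q_{ij}-q_{jk}+\sum_{l\in K,\,l<k}v_l\quad(k\in K).\tag{3}$$
Identity (2), with $s=q_{ij}$, gives $f_i(\gamma)=f_j(\gamma)$. This equality is preserved when we add to $(\gamma_k)_{k\in K}$ an integer vector orthogonal to $v$. In particular, $\gamma_k$ can be chosen freely when $v_k=0$. It suffices to obtain, for one pair $i,j$, that $\gamma_k>0$ for all $k\in K$ with $k\le m$.

If some $v^{ij}$ is zero, or has entries of both signs, then it is orthogonal to a vector of positive integers. Adding a large multiple of that vector finishes the proof.

Otherwise write $i\to j$ if $v^{ij}\ge0$ componentwise. For each pair, exactly one of $i\to j$ and $j\to i$ holds. Moreover, $i\to j$ implies $q_{ij}<q_{ji}$.

*Case 1: there is a cycle $i\to j\to k\to i$.* Then $q_{il}=q_{jl}=q_{kl}$ for all $l\notin\{i,j,k\}$, and so
$$q_{ij}+q_{ik}=q_{jk}+q_{ji}=q_{ki}+q_{kj}.$$
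If $q_{ij}=q_{jk}=q_{ki}$, take $\gamma$ equal to $0$ on $\{i,j,k\}$ and $1$ elsewhere. Then $f_i(\gamma)=f_j(\gamma)=f_k(\gamma)$, as required. If not, rotate the names so that $q_{ij}>q_{jk}$. Then (3) gives $\gamma_k=q_{ij}-q_{jk}>0$, and the other entries indexed by $K$ are free.

*Case 2: there is no such cycle.* Choose $i\to j$ with $q_{ij}$ as large as possible. Let $k\in K$ with $k\le m$ and $v_k>0$. By (3), $\gamma_k\ge q_{ij}-q_{jk}$, so it suffices to show $q_{jk}<q_{ij}$.

Suppose not. Then $q_{ik}>q_{jk}\ge q_{ij}$, so $k\to i$ by maximality. As there is no cycle of length three, $k\to j$. Hence $q_{ki}\ge q_{ji}>q_{ij}$. Since $k\to i$, this contradicts maximality. □

**Lemma A.4.** *Let $F\subseteq\mathbb Z^n$ be non-empty, rectangular and tie-free. Let $J$ be a set of coordinates, with signs $\sigma_j$ such that each $\sigma_j\mathbf e_j$, $j\in J$, is open. Then $F$ has points $u$ for which all $\sigma_ju_j$, $j\in J$, are simultaneously as large as desired.*

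**Proof.** After reflections, all $\sigma_j=1$. Let $F$ be $C$-rectangular. Call a set of coordinates *joint* if some $u\in F$ is at least $C$ on all of them. We prove, by induction on $n$, that $V=\{i:\mathbf e_i\text{ is open}\}$ is joint. The case $n\le1$ is trivial.

For $i,j\in V$, write $i\sim j$ if $\{i,j\}$ is joint. By Lemma A.1, the induction hypothesis applies to $F^i$. It shows that $\{j:j\sim i\}$ is joint. So $\sim$ is an equivalence relation with joint classes. Suppose it has at least two classes. We construct a tie.

*Case 1: some class has two elements.* Say $1\sim2$, while $3\in V$ lies in another class. Write $u=(u_1,u_2,u_3,u'')$.

- Among the $u\in F$ with $u_1,u_2\ge C$, let $c_3$ be the largest $u_3$. Let $\delta$ be the least $|u''|^2$ among those that attain it.
- Among the $u\in F$ with $u_3\ge C$, let $(c_1,c_2)$ be the lexicographically largest $(u_1,u_2)$. Let $\delta'$ be the least $|u''|^2$ among those that attain it.

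These maxima exist, and $-C\le c_1,c_2,c_3<C$.

Choose $s$ such that $k=s^2+\delta'-\delta$ is odd and larger than $2C$. Let $X_2\to\infty$ through integers congruent to $s$ modulo $2k$. Then $X_2^2+\delta'-\delta$ is an odd multiple of $k$, so it equals $k(2X_1+k)$ for an integer $X_1$. With $X_3=X_1+k$ we get
$$W:=X_3^2+\delta=X_1^2+X_2^2+\delta',\qquad X_2^2=2kX_1+O(1).$$
Let $a=(c_1+X_1,\,c_2+X_2,\,c_3+X_3,\,0,\dots,0)$. Two distinct points of $F$, of the forms $(a_1,a_2,c_3,\cdot)$ and $(c_1,c_2,a_3,\cdot)$, are at square distance $W$ from $a$. The following table covers every $u\in F$.

| Position of $u$ | Lower bound for its square distance to $a$ |
|---|---|
| $u_1,u_2\ge C$ and $u_3=c_3$ | $W$ |
| $u_1,u_2\ge C$ and $u_3<c_3$ | $(X_3+1)^2$ |
| $u_1\ge C$ and $u_2<C$ (so $u_3<C$) | $(X_2-2C)^2+(X_3-2C)^2=W+(2k-4C-o(1))X_1$ |
| $u_3\ge C$ and $(u_1,u_2)=(c_1,c_2)$ | $W$ |
| $u_3\ge C$, $u_1=c_1$ and $u_2<c_2$ | $X_1^2+(X_2+1)^2$ |
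| $u_3\ge C$ and $u_1<c_1$ | $(X_1+1)^2+(X_2-2C)^2=W+(2-o(1))X_1$ |
| $u_1,u_3<C$ | $(2-o(1))X_1^2$ |

For large $X_2$ all the bounds are at least $W$. So $a$ is a tie.

*Case 2: all classes are singletons.* Say $V=\{1,\dots,m\}$, with $m\ge2$. For $i\le m$, all entries of points of $F^i$ are below $C$. So the face of $F^i$ for the vector $(1,\dots,1)$ exists and is finite. By Lemmas A.1 and A.2(b), it is a single point $p_i=(p_{ik})_{k\ne i}$.

Let $s_i$ be the coordinate sum of $p_i$, and let $s_k=0$ for $k>m$. Put $q_{ik}=p_{ik}+s_k$. Then $\sum_{k\ne i}q_{ik}=\sum_ks_k$ for every $i$. Take $\gamma$ from Lemma A.3. Let $\Gamma=\sum_k(s_k+\gamma_k)$, and let $a_k=t-s_k-\gamma_k$ for a large integer $t$.

By Lemma A.1 applied to $F^i$, the point nearest to $a$ among the $u\in F$ with $u_i\ge C$ keeps $a_i$ and equals $p_i$ elsewhere. Its square distance is
$$\sum_{k\ne i}(t-q_{ik}-\gamma_k)^2=(n-1)t^2-2t\Gamma+2t\gamma_i+f_i(\gamma).$$
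A point with all entries below $C$ has square distance at least $nt^2-O(t)$. So for large $t$, the nearest points of $F$ correspond to the $i\le m$ that minimize $f_i(\gamma)$ subject to $\gamma_i=0$. There are at least two such $i$, and they give distinct points. Hence $a$ is a tie. □

**Lemma A.5.** *Let $G_0,G_1\subseteq\mathbb Z^n$ be non-empty and rectangular, and let $M\ge1$. There is $b\in\mathbb Z^n$ such that $d(b,G_1)-d(b,G_0)$ is congruent to a square modulo $M$.*

**Proof.** When all entries of $b$ are large, its square distance to a box is a polynomial $\sum_{k\in I}(b_k-p_k)^2$. Here $I$ is the set of coordinates in which the box is bounded above, and the $p_k$ are the upper endpoints. The boxes of $G_0$ and $G_1$ give finitely many such polynomials.

Choose a vector $\theta$ of positive integers at which the top-degree homogeneous part of every non-zero difference of two of them is non-zero. For large $N$, each difference has constant sign on the cube $N\theta+\{0,\dots,M-1\}^n$. Hence there are $I_0,I_1,p,p'$ such that, throughout this cube,
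$$d(b,G_0)=\sum_{k\in I_0}(b_k-p_k)^2,\qquad d(b,G_1)=\sum_{k\in I_1}(b_k-p'_k)^2.$$
The cube contains every residue class modulo $M$. Choose $b$ in it congruent to $p$ on $I_0\smallsetminus I_1$, to $p'$ on $I_1\smallsetminus I_0$, and, on $I_0\cap I_1$, to the point that Lemma A.2(a) gives for the restrictions of $p$ and $p'$. □

**Lemma A.6.** *Let $F$ be rectangular and tie-free, with $\sigma\mathbf e_i$ open. If $r_i=0$ and $r\cdot u$ is bounded above on $F$, then $\sigma\mathbf e_i$ is open for $F(r)$.*

**Proof.** Assume that $\sigma=1$, $i=1$, and $F$ is $C$-rectangular. Write $u=(u_1,u')$ and $r=(0,r')$. Let $\mu$ be the maximum of $r\cdot u$ on $F$.

Suppose $\mathbf e_1$ is not open for $F(r)$. Then no $u\in F(r)$ has $u_1\ge C$, since increasing $u_1$ would keep it in $F(r)$. Let $c<C$ be the largest first entry in $F(r)$, and let $G_0=\{u':(c,u')\in F(r)\}$. The maximum of $r'\cdot u'$ on the section $F^1$ is $\mu-h$ for some integer $h\ge1$. Let $G_1$ be the set of points of $F^1$ that attain it.

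By Lemma A.5, there are $b$ and $s$ such that $d_0=d(b,G_0)$ and $d_1=d(b,G_1)$ satisfy $d_1-d_0\equiv s^2\pmod{2h}$. Let $X\to\infty$ through integers congruent to $s$ modulo $2h$. Then $N=(X^2+d_0-d_1)/(2h)$ is an integer. Put
$$W=X^2+d_0=2Nh+d_1,\qquad a=(c+X,\;b+Nr').$$
As in (1), the points of $F$ nearest to $a$ are those that minimize
$$g(u)=(c+X-u_1)^2+|b-u'|^2+2N(\mu-r\cdot u).$$
The value $W$ is taken at $(c,u')$ with $u'$ nearest to $b$ in $G_0$. It is also taken at $(c+X,u')$ with $u'$ nearest to $b$ in $G_1$. For large $X$, no $u\in F$ has a smaller value:

- If $u_1\ge C$ and $u'\in G_1$, then $g(u)\ge W$.
- If $u_1\ge C$ and $u'\notin G_1$, then $g(u)\ge2N(h+1)>W$.
- If $u\in F(r)$ and $u_1=c$, then $g(u)\ge W$.
- If $u\in F(r)$ and $u_1<c$, then $g(u)\ge(X+1)^2>W$.
- If $u\notin F(r)$ and $u_1<C$, then $g(u)\ge(X+c-C)^2+2N>W$, because $N$ grows like $X^2$.

So $a$ is a tie, which is a contradiction. □

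**Proof of Theorem 1.** Let $u\in F_0$, let $\sigma\mathbf e_i$ be open, and put $u^*=u[i\leftarrow\sigma C]$. Suppose $u^*$ is outside the convex hull of $F_0$. Then some $r\in\mathbb Z^n$ has $r\cdot w<r\cdot u^*$ for all $w\in F_0$.

Put $\sigma_i=\sigma$, and $\sigma_j=\operatorname{sign}(r_j)$ for $j\ne i$. Let $J$ consist of $i$ and of the $j\ne i$ for which $r_j\ne0$ and $\sigma_j\mathbf e_j$ is open. Let $\tilde r$ be $r$ with its entries in $J$ set to $0$. If $\tilde r_j\ne0$, then $\sigma_jw_j<C$ for all $w\in F$. So $\tilde r\cdot w$ is bounded above on $F$, and $\tilde r\cdot\mathrm{cl}(w)\ge\tilde r\cdot w$ for $w\in F$.

By Lemma A.6, each $\sigma_j\mathbf e_j$ with $j\in J$ is open for $F(\tilde r)$. By Lemmas A.1 and A.4, some $w\in F(\tilde r)$ has $\sigma_jw_j\ge C$ for all $j\in J$. Let $w^0=\mathrm{cl}(w)\in F_0$. Then
$$\tilde r\cdot w^0\ge\tilde r\cdot w\ge\tilde r\cdot u=\tilde r\cdot u^*.$$
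Also $w^0_i=u^*_i$, and $r_jw^0_j=|r_j|C\ge r_ju^*_j$ for $j\in J\smallsetminus\{i\}$. Adding up gives $r\cdot w^0\ge r\cdot u^*$, a contradiction. □

We will use the following fact [16, Section 17.1].

**(S)** If a system of linear inequalities in $n$ variables, with integer coefficients and constants of at most $\varphi$ bits, has an integer solution, then it has one of bit size polynomial in $n$ and $\varphi$. The bound does not depend on the number of inequalities.

**Proof of Proposition 3.** First observe that, in any $C$-rectangular set,
$$u\text{ is nearest to }a\ \text{ and }\ |u_j|>C\quad\Longrightarrow\quad u_j=a_j.\tag{4}$$
Otherwise, moving $u_j$ one step towards $a_j$ would give a closer point of the set.

(a) Assume $\sigma=1$. If $u_i\ge C$, then $u[i\leftarrow a_i]\in F$, so $u_i=a_i$. Suppose $u_i<C$. By (4), $u_i\ge-C$. Put $u^0=\mathrm{cl}(u)$. Since $F$ is prismatic, we can write
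$$u^0[i\leftarrow C]=\sum_w\lambda_ww,\qquad w\in F_0,\quad\lambda_w>0,\quad\sum_w\lambda_w=1.$$
If $|u_j|>C$, then $j\ne i$ and $u^0_j=\pm C$, which forces $w_j=u^0_j$ for every $w$ in the sum. Hence $\hat w=w+u-u^0$ has $\mathrm{cl}(\hat w)=w$, and so lies in $F$. As $u$ is nearest to $a$,
$$0\le\sum_w\lambda_w\big(|a-\hat w|^2-|a-u|^2\big)=\sum_w\lambda_w|w-u^0|^2-2(a_i-u_i)(C-u_i).$$
The right side is at most $4nC^2-2(a_i-u_i)$. Thus $a_i\le2nC^2+u_i<T$, a contradiction.

(b) Let $a$ be a tie. Suppose $\sigma\mathbf e_i$ is open and $\sigma a_i>T$. By (a), the nearest points of both $a$ and $a[i\leftarrow\sigma T]$ keep the $i$-th entry. They therefore correspond to each other, and $a[i\leftarrow\sigma T]$ is also a tie. So we may assume that $b=a$ satisfies
$$\sigma b_i\le T\quad\text{for every open direction }\sigma\mathbf e_i.\tag{5}$$
By (4), the nearest points of any $b$ that satisfies (5) lie in $[-T,T]^n$. Let $u\ne v$ be nearest to $a$. Add to (5) the conditions
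$$|b-u|^2=|b-v|^2\le|b-w|^2\quad\text{for all }w\in F\cap[-T,T]^n.$$
They are linear in $b$, since $|b|^2$ cancels, and their coefficients have $O(\log(nT))$ bits. The system has the solution $a$, and every integer solution is a tie. Now apply (S). □

**Proof of Theorem 2.** (a) Each relation can be treated separately. Write its tuples as $(\rho,u)$, with $\rho$ rigid and $u\in\mathbb Z^n$ fixable. Make all built-in atoms explicit, and delete trivial atoms $x=x$. Let $C$ be the least positive integer above the absolute values of the constants. Call a value *large* if its absolute value is at least $C$. Let $F_\rho$ be the set of $u$ for which $(\rho,u)$ satisfies $\mathit{IC}$.

We first remove the equalities on fixable attributes. In the *weak reading*, an atom $x=y$ that involves a fixable attribute is true only if its two values are equal and not large. Other atoms keep their meaning. Let $F'_\rho$ be the set of $u$ for which $(\rho,u)$ satisfies $\mathit{IC}$ in the weak reading. Then $F_\rho\subseteq F'_\rho$, and $F'_\rho$ is $C$-rectangular. In both readings, the truth of an atom at a tuple $t$ depends only on $\mathrm{cl}(t)$ and on which entries of $t$ are equal.

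A *puncture* is a tuple $t$ that violates $\mathit{IC}$, while $t+\mathbf e_i$ and $t-\mathbf e_i$ satisfy it, for some fixable attribute $i$. A puncture has at least two LS-fixes.

*Claim: if $F_\rho\ne F'_\rho$ for some $\rho$, then there is a puncture of polynomial size.*

Among the tuples that satisfy $\mathit{IC}$ only in the weak reading, take $t$ with the fewest pairs of equal entries. Renumber its large values, keeping their signs and equalities, so that they have polynomial size, their absolute values exceed $C$, and distinct ones differ by at least $2$. Some atom $x=y$ is true at $t$ but not weakly true. Let $i$ be a fixable attribute in it. The tuples $t\pm\mathbf e_i$ still satisfy $\mathit{IC}$ weakly, and they have fewer pairs of equal entries. By the choice of $t$, they satisfy $\mathit{IC}$. This proves the claim.

It follows that $\mathit{IC}$ is ambiguous iff there is a puncture of polynomial size or some $F'_\rho$ has a tie. By renumbering large values, it suffices to consider $\rho$ of polynomial size. By Theorem 1 and Proposition 3(b), $\mathit{IC}$ is therefore ambiguous iff one of the following holds:

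1. There is a puncture of polynomial size.
2. For some such $\rho$, the set $F'_\rho$ is not prismatic.
3. For some such $\rho$, the set $F'_\rho$ has a tie of polynomial size.

Membership in $F_\rho$ and $F'_\rho$ can be tested in polynomial time, so condition 1 is in *NP*.

For condition 2, guess $\rho,i,\sigma$, two points $u,u'\in F'_\rho\cap[-C,C]^n$ with $u'_i=\sigma C$, and an integer vector $r$. Check that $r\cdot(u[i\leftarrow\sigma C]-w)\ge1$ for all $w\in F'_\rho\cap[-C,C]^n$. By (S), an $r$ of polynomial size suffices.

For condition 3, guess $\rho$, a point $a$, and two distinct points of $F'_\rho$ equidistant from $a$. Check that no $w\in F'_\rho$ is closer. By (4), all these points can be restricted to entries of absolute value at most $\max(C,\max_j|a_j|)$.

So ambiguity is in $\Sigma^P_2$ (see [14] for this class), and unambiguity is in $\Pi^P_2$.

(b) Let $\varphi$ be a CNF formula in $m$ variables. We may assume that $m$ is even, by adding a variable that a unit clause forces to be true. For $y\in\{0,1\}^m$, put $w(y)=(y,\mathbf 1-y,1,0)$. Let
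$$F=\{\mathbf 0,\mathbf 1\}\cup\{w(y),\ \mathbf 1-w(y):y\models\varphi\}\subseteq\{0,1\}^{2m+2}.$$
For each value of the last two coordinates, membership in $F$ is a CNF condition of polynomial size. So $F$ is defined by polynomially many 1ADs.

- If $\varphi$ has no model, then any $0/1$ vector with $m+1$ ones is a tie.
- If $\varphi$ has several models, then $\{w(y):y\models\varphi\}$ is a face of $F$ with constant coordinate sum. By Lemmas A.1 and A.2(b), $F$ has a tie.
- If $\varphi$ has exactly one model, then up to a permutation of coordinates $F$ is the product of two copies of $\{\mathbf 0,\mathbf 1\}\subseteq\mathbb Z^{m+1}$. As $m+1$ is odd, each copy is tie-free by parity, and so is $F$.

Thus the 1ADs are unambiguous iff $\varphi$ has exactly one model. That problem is *coNP*-hard [4]. □

**Proof of Proposition 4.** By the Davis–Putnam–Robinson–Matiyasevich theorem [5, 13], there is an integer polynomial $P$ such that $\nu\in H$ iff $P(\nu,\bar\xi)=0$ has an integer solution.

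We use the standard reduction to degree two, which goes back to Skolem [17]. Introduce an unknown for $\nu$ and for each subterm, and express products by $2\xi\xi'=(\xi+\xi')^2-\xi^2-\xi'^2$. This gives a system, solvable iff $\nu\in H$, that consists of $\eta_i=\xi_i^2$ for $i\le m$ and of linear equations in the $\xi_i,\eta_i$. The numbers of unknowns and equations do not depend on $\nu$.

Substitute $x_i=2\xi_i+1$ and $y_i=2\eta_i+2\xi_i$. This is a bijection between the integer solutions of $\eta_i=\xi_i^2$ and those of $x_i^2=2y_i+1$. Scale each linear equation so that its coefficients are even integers, and list it together with its negative. We obtain polynomials
$$h_j=2y_j+1-x_j^2\quad(j\le m),\qquad h_j=2\,\ell_j\cdot(x,y)+c_j\quad(m<j\le M),$$
with $\ell_j\in\mathbb Z^{2m}$ and $c_j\in\mathbb Z$. They have a common integer zero iff $\nu\in H$. The second list is non-empty and closed under negation, and $m,M$ are constants.

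Use coordinates $a=(x,y,z,w)\in\mathbb Z^m\times\mathbb Z^m\times\mathbb Z\times\mathbb Z^{4M}$, with $w$ divided into $M$ blocks of four. Choose an even $N>m$ with $N>1+|\ell_j|^2-c_j$ for all $j>m$. By Lagrange's four-square theorem, there are non-zero $\pi_j\in\mathbb Z^{4M}$, supported on the $j$-th block, with
$$|\pi_j|^2=N-1+\varepsilon\quad(j\le m),\qquad|\pi_j|^2=N-1+\varepsilon+c_j-|\ell_j|^2\quad(j>m).$$
Define the following boxes.

| Box | $(x,y)$ | $z$ | $w$ |
|---|---|---|---|
| $B$ | $0$ | $0$ | $0$ |
| $A$ | $x$ arbitrary, $y=(-1,\dots,-1)$ | $N$ | $0$ |
| $E_j^\pm$, $j\le m$ | $x_j$ arbitrary, the other $x_i=0$, $y=-\mathbf e_j$ | $1$ | $\pm\pi_j$ |
| $E_j^\pm$, $j>m$ | $-\ell_j$ | $1$ | $\pm\pi_j$ |

They are pairwise disjoint, because their values of $(z,w)$ differ. The $E_j^\pm$ are the boxes $E_1,\dots,E_L$ of the statement, with $L=2M$. Put $\omega=N-2z$. Expanding the squares gives
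$$d(a,A)-d(a,B)=\sum_{j\le m}h_j+N\omega,\tag{6}$$
$$d(a,E_j^\pm)-d(a,B)=h_j+\omega+\varepsilon\mp2\,\pi_j\cdot w.\tag{7}$$

(a) Averaging (7) over the two signs gives $h_j+\omega\ge0$ for all $j$. Since two of the $h_j$ are opposite, $\omega\ge0$. By (6),
$$0=\sum_{j\le m}(h_j+\omega)+(N-m)\,\omega.$$
All the terms are non-negative, so $\omega=0$ and $h_j=0$ for $j\le m$. The remaining $h_j$ are non-negative and closed under negation, so they also vanish. Hence $\nu\in H$.

(b) Take a common zero $(x,y)$, with $z=N/2$ and $w=0$. □

In the remaining proofs, each box is defined by equations "attribute = constant". A union of such boxes is defined by 1ADs whose built-in atoms all have the form $x\ne c$. Indeed, for each way of choosing one defining equation from every box, we forbid that all the chosen equations fail. We always add one key attribute.

**Proof of Theorem 3.** Ambiguity is recursively enumerable: search for a tuple with two fixes of equal cost, and check the finitely many cheaper changes.

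For hardness, take the boxes of Proposition 4 with $\varepsilon=0$. Give their $n$ coordinates weight $4^L$. For each $j\le L$, add a pair of fixable *flag* attributes, with weights $4^{j-1}$ and $2\cdot4^{j-1}$. The schema and the weights do not depend on $\nu$. Let $F$ be the union of the following boxes:

- $A$ and $B$, with all flags $0$;
- for each $j$, three copies of $E_j$, whose $j$-th flag pairs are $(1,0)$, $(0,1)$ and $(-1,-1)$, and whose other flags are $0$.

We claim that two points of $F$ with different flags never have the same cost for a tuple. Let $j$ be the first pair in which they differ, and let $(f,g)$ be the values of the tuple in that pair. A flag pair $(\phi,\psi)$ contributes
$$4^{j-1}\big[(f-\phi)^2+2(g-\psi)^2\big].$$
Modulo $4$, the bracket determines the parities of $f-\phi$ and $g-\psi$. The pairs $(0,0),(1,0),(0,1),(-1,-1)$ are distinct modulo $2$. So the two contributions differ modulo $4^j$. Earlier pairs contribute equally, and all other attributes contribute multiples of $4^j$. This proves the claim.

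Each box has a unique cheapest point, and only $A$ and $B$ have the same flags. So every tuple has either one LS-fix, or exactly two, one in $A$ and one in $B$.

Suppose a tuple has two, and let $a\in\mathbb Z^n$ be its non-flag part. Then $d(a,A)=d(a,B)$. The three flag pairs of $E_j$ add up to zero. So the mean cost of the three copies of $E_j$ exceeds the cost of $B$ by
$$4^L\big(d(a,E_j)-d(a,B)\big)+2\cdot4^{j-1}.$$
This quantity is non-negative, and $2\cdot4^{j-1}<4^L$. Hence $d(a,E_j)\ge d(a,B)$ for all $j$. By Proposition 4(a), $\nu\in H$.

Conversely, if $\nu\in H$, take $a$ from Proposition 4(b), with all flags $0$. This tuple has two LS-fixes. So the 1ADs that define $F$ are unambiguous iff $\nu\notin H$. □

**Proof of Corollary 1.** (a) For the constraints just constructed, the LS-fixes of a given tuple are computable. A computable bound would therefore decide $H$.

(b) Take the query $Q(k)\leftarrow R(k,0,\dots,0)$, where $R$ is the relation of the schema. If $\nu\notin H$, every instance has exactly one LS-fix, so the two semantics coincide. If $\nu\in H$, the key of a tuple with two LS-fixes is a brave answer but not a skeptical one. □

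**Proof of Theorem 4.** Take $\varepsilon=0$, $F=A\cup B\cup E_1\cup\dots\cup E_L$ and $k_0=L+1$. The boxes are disjoint, and each has a unique nearest point. So a tuple has more than $k_0$ LS-fixes iff it is equidistant from all $L+2$ boxes. By Proposition 4, such a tuple exists iff $\nu\in H$. □

**Proof of Theorem 5.** Take $\varepsilon=1$, and let $F$ be the union of the boxes in the proof of Proposition 4. The schema has relations $R_1,R_2,R_3$, each with a key and fixable attributes $(x,y,z,w)$. The set $\mathit{IC}_\nu$ requires their fixable values to lie in $F$. A further relation $S$ has six rigid attributes, all in its key. The query $Q$ is the existential closure of
$$S(k_1,z_1,k_2,z_2,k_3,z_3)\wedge\bigwedge_{s=1}^3R_s(k_s,\bar x_s,\bar y_s,z_s,\bar0).$$
A point of $F$ has $w=0$ iff it lies in $A\cup B$. So tuples whose values lie in some $E_j$ never contribute to $Q$.

For fixed $\nu$, the LS-fixes of each tuple can be listed in polynomial time. Hence $\mathit{CQA}(Q,\mathit{IC}_\nu)$ is in *coNP*.

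Suppose $\nu\notin H$. If a tuple had two LS-fixes and none in any $E_j$, its values $a$ would satisfy $d(a,A)=d(a,B)\le d(a,E_j)-1$ for all $j$. This contradicts Proposition 4(a). So each tuple has a unique LS-fix, or has one in some $E_j$.

Given $D$, build an LS-fix $D^*$ by choosing a point of some $E_j$ whenever possible. The tuples of $D^*$ that can contribute to $Q$ belong to every LS-fix of $D$. So $Q$ holds in every LS-fix iff it holds in $D^*$. This can be tested in polynomial time.

Suppose $\nu\in H$. By Proposition 4(b), some $a$ has exactly two nearest points, one in $B$ and one in $A$. They have $z=0$ and $z=N$, which we read as *false* and *true*.

Let $\varphi$ be a 3CNF formula. For each variable $v$, put the tuple $(v,a)$ into $R_1$, $R_2$ and $R_3$. The LS-fixes then correspond to triples of truth assignments. Put into $S$:

- for each variable $v$, the six tuples $(v,z_1,v,z_2,v,z_3)$ with $z_1,z_2,z_3\in\{0,N\}$ not all equal;
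- for each clause, with literals on the variables $v_1,v_2,v_3$, the tuple $(v_1,z_1,v_2,z_2,v_3,z_3)$ in which $z_s$ falsifies the $s$-th literal.

An LS-fix falsifies $Q$ iff its three assignments coincide and satisfy $\varphi$. Hence $Q$ holds in every LS-fix iff $\varphi$ is unsatisfiable, and $\mathit{CQA}(Q,\mathit{IC}_\nu)$ is *coNP*-hard. □
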